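\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1: }}
\newcommand{\pf}{\smallskip\noindent\textbf{Proof: }}
\newcommand{\done}{\hfill$\square$\medskip}

\title{\LARGE \bf Cloud Brokers with Fading Reputation under Quantized Billing Cycles: an Asymptotically Optimal Deterministic Strategy and a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cloud broker pays for virtual machines in billing cycles of $\tau$ slots and raises its price when demand exceeds what it holds. Saha and Pasumarthy gave a ski-rental algorithm for users who forget past prices, and left open the case of users who remember. We treat every reputation law that is monotone, has fading memory, and depends on the fractions of the market that the broker could not serve. We assume that marginal revenue lies between two positive constants, that nonzero demands lie in $[1,\Delta]$, and that demand is predicted exactly for $w<\tau$ slots. The optimal deterministic competitive ratio for the broker's loss is then $\Gamma+O(1+\sqrt{\Gamma})$, where $\Gamma$ is a breakeven point defined by an offline maximization. The hidden constant depends only on the total sensitivity $\kappa$ of the law and on the spread of marginal revenue. For convex laws the same holds for randomized algorithms. One algorithm with one parameter attains the bound for every law. The ratio is at most $(\frac12+o(1))\sqrt{\kappa\min\{\tau/(w+1),\ln\Delta\}}$ as the minimum grows, and a model of user churn attains each of the two terms. Reputation therefore rules out a universal constant ratio, while predicting a fixed fraction of the billing cycle restores a constant one.
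\end{abstract}

\section{INTRODUCTION}

\subsection{Overview}

A cloud broker rents virtual machines (VMs) from a provider and resells their capacity by the time slot. The provider charges for a whole billing cycle, however briefly a VM is used. Saha and Pasumarthy \cite{sp} call this \textit{Quantized Billing Cycles} (QBC) and propose dynamic pricing as the remedy. When demand rises, the broker first raises its price so that the excess demand leaves. It buys a VM once the revenue lost in this way would have paid for one. This is the breakeven rule of the ski-rental problem, and \cite{sp} reports a competitive ratio of at most $2$ for it.

\subsection{Quantized Billing Cycles and Reputation}

The rule works by pricing users out, and its analysis assumes that this has no effect on later demand. In \cite{sp} this is the first modeling assumption, and its removal is posed as a challenging open problem. The problem concerns the basis of the whole strategy: can a broker afford to price users out if they remember it?

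Reputation changes the rent-or-buy decision in two ways. The demand that an algorithm meets now depends on its own past actions. Moreover, the cost of turning users away is unknown when they are turned away. A broker that loses some share of its users in a small market misses that share when the market has grown.

\subsection{Existing literature and our contribution}

Competitive analysis of expiring purchases covers the Bahncard problem \cite{fleischer,kkr}, the parking permit problem \cite{meyerson,ct} and the reservation of many cloud instances \cite{wll}. Prediction windows are studied in \cite{sp,wll,lca}. In all these works the incoming demand does not depend on earlier decisions.

Demand that reacts to past service is well studied under stochastic assumptions. In Hall and Porteus \cite{hp}, customers switch firms after a service failure. In Adelman and Mersereau \cite{am}, demand depends on a smoothed record of past fill rates. Two of our examples are adapted from these models. Competitive ratios for online optimization with memory are known for strongly convex costs \cite{shi}, which our costs are not. We know of no earlier competitive analysis of QBC with reputation.

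Under the assumptions of Section \ref{assump} we make three contributions.

\begin{itemize}
\item[\textbf{1.}] For every monotone reputation law with fading memory, we determine the optimal deterministic competitive ratio up to an error of the order of its square root (Theorem 1). For convex laws this also determines the randomized ratio.

\item[\textbf{2.}] We bound the ratio by a square-root law in the prediction window and the demand range (Corollary 1). Its constant $\frac12$ is best possible (Corollary 2).

\item[\textbf{3.}] For user churn we give the order of the ratio in every regime, and its leading constant in the square-root regime (Theorem 2). The ratio of the breakeven rule of \cite{sp} can be of the order of the square of the optimal one, or worse (Proposition 2).
\end{itemize}

Our algorithm spends what a target ratio would allow if the input ended now. This idea comes from the threat-based policies of El-Yaniv et al.\ \cite{efkt} and from ratio pursuit \cite{lin}. The new step is a comparison of service records. Although VMs expire, the record that our algorithm leaves on any input is, apart from a small error, slot by slot no worse than a record that can be forced on \textit{every} algorithm with the same target ratio. This is why we need no formula for the reputation law.

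\section{Problem Formulation}

\subsection{Motivating Example}

Let a VM cost $1$, and suppose that there is no prediction. Demand arrives in short bursts of heights $1,2,4,\ldots,\Delta/2$, and a burst of height $D$ is worth $D/40$ in revenue. Up to that burst, less than $D/20$ has been at stake. Since demand may end there, a $10$-competitive broker has bought fewer than $D/2$ VMs. It cannot serve half of the market in any burst. Now let the bursts be followed by a full billing cycle of demand $\Delta$.

\noindent\textit{Case 1 (No Reputation):} The revenue lost in all the bursts is below $\Delta/40$. This hardly matters next to the cost $\Delta$ of the last cycle.

\noindent\textit{Case 2 (Reputation):} Each of the $\log_2\Delta$ bursts drives away a share of the users, however small the burst is. Those who have not returned are missing in the last cycle. An offline broker keeps them all for an extra cost below $\Delta$.

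A larger target ratio lets the broker buy earlier and keep more users. The optimal ratio lies where these two effects balance.

\subsection{Quantitative Modeling}

Let $D_t$ be the \textit{market demand} in slot $t=1,\ldots,T$. It is the demand that a broker with perfect reputation would meet at the nominal price $\gamma$, and it is zero after $T$. (These are $d_t^*$ and $\gamma^*$ in \cite{sp}.) In slot $t$ the broker buys $v_t\ge0$ VMs at unit cost and puts
\[
0\le x_t\le \sum_{i=t-\tau+1}^{t}v_i
\]
on sale. Its \textit{shortfall} is $\sigma_t=(1-x_t/D_t)^+$, with $\sigma_t=0$ if $D_t=0$ or $t\le0$. Because of past shortfalls, a share
\[
b_t=\beta(\sigma_{t-1},\sigma_{t-2},\ldots)\in[0,1]
\]
of the market stays away. We call $\beta$ the \textit{reputation law}.

The demand that arrives is $a_t=(1-b_t)D_t$. The broker sells $d_t=\min(x_t,a_t)$ at the price $g(a_t,d_t)$, where $g$ is the inverse demand function. Its revenue is $r(a_t,d_t)=d_t\,g(a_t,d_t)$. As in \cite{sp}, maximizing profit is equivalent to minimizing the loss
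\[
L=\sum_{t=1}^{T}(\ell_t+v_t),\qquad \ell_t=\gamma D_t-r(a_t,d_t).
\]
For $\beta\equiv0$ this is problem $\mathbf{OP2}$ of \cite{sp}.

An algorithm $A$ is $c$-competitive if $L_A\le c\,L_{OPT}$ for every admissible demand sequence. For a randomized algorithm we take the expected loss on each fixed sequence. The offline optimum is subject to the same reputation law. We write $c^*$ for the infimum of the ratios of deterministic algorithms, and $c^*_R$ for that of randomized algorithms. Fractional purchases are allowed, but our algorithm will buy only whole VMs.

\subsection{Properties and Assumptions}
\label{assump}

\noindent\textbf{Assumptions in Problem Formulation}

The following hold throughout the paper.

\begin{itemize}
\item[\textbf{1.}] $D_t\in\{0\}\cup[1,\Delta]$. In slot $t$ the broker knows $D_1,\ldots,D_{t+w}$, where $0\le w<\tau$. We write $W=w+1$.

\item[\textbf{2.}] $r(a,0)=0$ and $r(a,a)=\gamma a$. All slopes of $r(a,\cdot)$ lie in $[p_m,p_M]$, where $p_m>0$. Hence $p_m\le\gamma\le p_M$. We write $\mu=p_M/p_m$. Revenue need not be concave.

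\item[\textbf{3.}] $\beta(0,0,\ldots)=0$. There are weights $k_1\ge k_2\ge\cdots\ge0$ with $\kappa=\sum_ik_i\in(0,\infty)$ such that for all finitely supported sequences $u,u'$ with entries in $[0,1]$,
\begin{equation}\label{law}
\beta(u')-\beta(u)\le\sum_{i\ge1}k_i\,(u'_i-u_i)^+ .
\end{equation}
\end{itemize}

Inequality \eqref{law} says that better service never hurts and that old shortfalls fade. We put $\nu=\mu+\kappa$. In asymptotic statements $\mu$ and $\kappa$ are fixed, and hidden constants depend on nothing else unless stated.

\medskip\noindent\textbf{Properties of the Demand Loss}

By Assumption 2, every schedule satisfies $\ell_t\le\gamma D_t$ and
\begin{equation}\label{loss}
\ell_t\ge\max\{\gamma b_tD_t,\ p_m(D_t-x_t)^+,\ \gamma D_t-p_Mx_t\}.
\end{equation}
The middle term follows from $\ell_t=\gamma(D_t-a_t)+r(a_t,a_t)-r(a_t,d_t)$. If $x_t\ge D_t$, then $\ell_t=\gamma b_tD_t$.

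\medskip\noindent\textbf{Examples of Reputation Laws}

\textit{Churn.} The share of the market that is priced out in slot $t$ is $(\sigma_t-b_t)^+$. Let a fraction $\lambda>0$ of these users leave, and let a fraction $\eta>0$ of the absent users return, where $\lambda+\eta\le1$. Then $b_1=0$ and
\begin{equation}\label{churn}
b_{t+1}=(1-\eta)b_t+\lambda(\sigma_t-b_t)^+ .
\end{equation}
The right side is the maximum of $(1-\eta)b_t$ and $(1-\eta-\lambda)b_t+\lambda\sigma_t$. By induction $\beta$ is convex and satisfies \eqref{law} with $k_i=\lambda(1-\eta)^{i-1}$ and $\kappa=\lambda/\eta$.

\textit{Smoothed price history.} The posted price removes the fraction $u_t=(\sigma_t-b_t)^+/(1-b_t)$ of the arriving demand. Let $b_{t+1}=(1-\eta)b_t+\eta\kappa_0u_t$, where $\eta,\kappa_0>0$ and $\eta+\kappa_0\le1$. Then $b_t\le\kappa_0$. The slopes of the update lie in $[0,1-\eta]$ for $b_t$ and in $[0,\eta\kappa_0/(1-\kappa_0)]$ for $\sigma_t$. So \eqref{law} holds with $\kappa=\kappa_0/(1-\kappa_0)$.

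\textit{Nonlinear ratings.} We may take $\beta(u)=h(\sum_ik_iu_i)$ for any nondecreasing $1$-Lipschitz function $h$ with values in $[0,1]$ and $h(0)=0$. This includes users who tolerate shortfalls up to a threshold.

\section{Online Optimization Problem}

\subsection{A Breakeven Point for Reputation}

Fix $c>0$ and a finite sequence $D_1,\ldots,D_n$ in $\{0\}\cup[1,\Delta]$. Define the \textit{budget} and the \textit{forced shortfall} by
\begin{equation}\label{forced}
A_t=c\gamma\!\!\sum_{i\le\min(t,n)}\!\!D_i,\qquad
\hat\sigma_t=\Big(1-\frac{A_{t+w}}{D_t}\Big)^+ .
\end{equation}
Here $\hat\sigma_t=0$ unless $1\le t\le n$ and $D_t>0$. The \textit{value} of the sequence is
\[
\gamma\sum_{t=n+1}^{n+\tau}\beta(\hat\sigma_{t-1},\hat\sigma_{t-2},\ldots).
\]
This is the revenue that the forced shortfalls cost during the next billing cycle, per unit of market demand. Let $\Phi(c)$ be the supremum of the values of all finite sequences. The \textit{breakeven point} is
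\[
\Gamma=\inf\{c>0:\Phi(c)\le c\}.
\]
The function $\Phi$ is bounded and nonincreasing. Hence
\begin{equation}\label{fixed}
\Phi(c)\le\Gamma\ \text{ if } c>\Gamma,\qquad \Phi(c)\ge\Gamma\ \text{ if } c<\Gamma .
\end{equation}

\head{Proposition 1} Let $K_j=\sum_{i=jW+1}^{jW+\tau}k_i$. Then
\[
4c\,\Phi(c)\le 5K_0+\sup\sum_{j\ge0}K_j\,(1-e^{-z_j}),
\]
where the supremum is over $z_j\ge0$ with $\sum_jz_j\le\ln\Delta$.

\pf Fix a sequence. Let block $j\ge0$ consist of the slots $s$ with $n-(j+1)W<s\le n-jW$, and put $B_j=A_{n-jW}$. Let $E_j$ be the sum of $\gamma\hat\sigma_s$ over block $j$. By \eqref{law}, the value is at most $\sum_jK_jE_j$.

A slot $s$ in block $j$ has $A_{s+w}\ge B_j$. Since $(1-B/D)^+\le D/(4B)$, we get for $B_j>0$
\[
E_j\le\frac{B_j-B_{j+1}}{4cB_j}.
\]
Blocks with $B_j\ge\Delta$ have $E_j=0$. Blocks with $B_j\le1$ have total at most $1/c$, because $\hat\sigma_s\le D_s$. At most one block has $B_{j+1}\le1<B_j$, and there $E_j\le1/(4c)$. For the remaining blocks put $z_j=\ln(B_j/B_{j+1})$. These numbers sum to at most $\ln\Delta$. \done

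\subsection{Online Algorithm}

Divide time into \textit{frames} $F_j=\{(j-1)\tau+1,\ldots,j\tau\}$. Algorithm \ref{alg} keeps a target level $Y_t$ and has three steps.

\noindent\textbf{Step 1. Raising the level.} A slot whose demand is not yet covered raises the level by $c$ times its whole nominal revenue, but not beyond the demand rounded up.

\noindent\textbf{Step 2. Keeping a reserve.} At the start of a frame the level is divided by $c$. The broker therefore renews some VMs even if they are idle. This limits how often the bursts of the motivating example can be repeated.

\noindent\textbf{Step 3. Buying and pricing.} The broker buys up to the level it foresees within the frame, and sets the price that matches demand to capacity.

\begin{algorithm}[t]
Parameter $c>1$. Set $Y_0=0$. As each $D_s$ is revealed:

\textbf{1.} Set $Y_s^-=Y_{s-1}/c$ if $s$ starts a frame, and $Y_s^-=Y_{s-1}$ otherwise.

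\textbf{2.} Set $\delta_s=\min\{c\gamma D_s,\ (\lceil D_s\rceil-Y_s^-)^+\}$.

\textbf{3.} Set $Y_s=Y_s^-+\delta_s$.

\smallskip In slot $t\in F_j$:

\textbf{4.} Set $x_t=\lfloor Y_{\min(t+w,\,j\tau)}\rfloor$.

\textbf{5.} Buy VMs until $x_t$ have been bought in $F_j$.

\textbf{6.} Sell $d_t=\min(x_t,a_t)$ at the price $g(a_t,d_t)$.
\caption{Online algorithm with prediction window $w$}
\label{alg}
\end{algorithm}

The purchases depend on $\beta$ and on the shape of $r$ only through the choice of $c$.

\head{Theorem 1} Let Assumptions 1--3 hold.
\begin{itemize}
\item[(a)] For every $c\ge\Gamma+30\nu$, Algorithm \ref{alg} is $(c+6\sqrt{\mu c})$-competitive.
\item[(b)] If a deterministic algorithm is $c$-competitive, then $\sqrt c\ge\sqrt\Gamma-\sqrt{3\nu}$. If $\beta$ is convex, the same holds for randomized algorithms.
\end{itemize}
Consequently
\begin{equation}\label{main}
\big|\sqrt{c^*}-\sqrt{\Gamma}\,\big|\le9\sqrt{\mu+\kappa},
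\end{equation}
and for convex $\beta$ the same holds for $c_R^*$.

\pf See the appendix.

\medskip
Thus $c^*=\Gamma+O(1+\sqrt\Gamma)$, uniformly in the law, the revenue function, $\tau$, $w$ and $\Delta$. Algorithm \ref{alg} with $c=\Gamma+30\nu$ has ratio $(1+o(1))c^*$ as $c^*\to\infty$.

\head{Corollary 1} Let $U=\min\{\tau/W,\ln\Delta\}$. Under Assumptions 1--3 we have $c^*=O(1+\sqrt U)$, and
\[
c^*\le\big(\tfrac12+o(1)\big)\sqrt{\kappa U}\qquad\text{as }U\to\infty .
\]

\pf We have $K_j\le\kappa$ and $\sum_jK_j\le\kappa\lceil\tau/W\rceil$. Since $1-e^{-z}\le\min(1,z)$, Proposition 1 gives $4c\,\Phi(c)\le\kappa(U+6)$. Hence $\Gamma\le\frac12\sqrt{\kappa(U+6)}$, and \eqref{main} applies. \done

To obtain this guarantee the broker needs to know nothing about $\beta$ except $\kappa$.

\section{Results for User Churn}

We now evaluate the ratio for the law \eqref{churn}, where $\kappa=\lambda/\eta$. Define
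\[
\kappa_\tau=\kappa\big(1-(1-\eta)^\tau\big),\qquad\theta=\sqrt{2\eta W\ln\Delta},
\]
\[
\psi=\frac{1-(1+\theta)e^{-\theta}}{\eta W},\qquad G=\frac12\sqrt{\kappa_\tau\psi}.
\]
Note that $\psi\le\min\{\ln\Delta,1/(\eta W)\}$. Moreover $\psi\sim\ln\Delta$ as $\theta\to0$, and $\psi\sim1/(\eta W)$ as $\theta\to\infty$.

\head{Theorem 2} Consider the churn law under Assumptions 1 and 2, with $\mu$ and $\kappa$ fixed. Let
\[
M=\min\{1/\gamma,\ \gamma\kappa_\tau/\eta,\ G\}.
\]
\begin{itemize}
\item[(a)] Both $c^*$ and $c^*_R$ are $\Theta(1+M)$.
\item[(b)] If $G\to\infty$, $G=o(1/\gamma)$ and $G=o(\gamma\kappa_\tau/\eta)$, then both are $(1+o(1))G$.
\end{itemize}

\pf The law is convex and all ratios are at least $1$. By Theorem 1 it suffices to estimate $\Gamma$.

\textit{Upper bounds.} If $c\ge1/\gamma$, all forced shortfalls vanish, so $\Gamma\le1/\gamma$. Unrolling \eqref{churn} gives, for any shortfalls,
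\begin{equation}\label{unroll}
\sum_{t=n+1}^{n+\tau}b_t\ \ge\ \kappa_\tau\sum_{s\le n}(1-\eta)^{n-s}(\sigma_s-b_s)^+,
\end{equation}
with equality if there is no shortfall after $n$. Hence $\Phi\le\gamma\kappa_\tau/\eta$, and so $\Gamma\le\gamma\kappa_\tau/\eta$.

In Proposition 1 we have $K_j\le\kappa_\tau e^{-\eta Wj}$. Maximizing over $z\ge0$ shows that
\[
e^{-y}(1-e^{-z})\le e^{-\theta}z+h(y),
\]
where $h(y)=e^{-y}-e^{-\theta}(1+\theta-y)$ for $0\le y\le\theta$, and $h(y)=0$ for $y>\theta$. The function $h$ is nonincreasing and at most $1$. So the supremum in Proposition 1 is at most $\kappa_\tau$ times
\[
e^{-\theta}\ln\Delta+1+\frac1{\eta W}\int_0^\theta h(y)\,dy=\psi+1 .
\]
Therefore $\Gamma^2\le G^2+\frac32\kappa$.

\textit{Staircases.} A staircase consists of $J$ bursts, numbered backwards in time. Burst $j$ has $m_j$ slots of demand $H_j$ and is followed by $w$ empty slots. Let $n$ be the total length and $N=\sum_jm_j$. Then $b_s\le\lambda N$ for $s\le n$. If the shortfall is at least $\frac12$ in all burst slots, \eqref{unroll} gives
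\begin{equation}\label{stair}
\gamma\!\sum_{t=n+1}^{n+\tau}\!b_t\ge\kappa_\tau\big(\tfrac12-\lambda N\big)\sum_{j=1}^J\gamma m_j(1-\eta)^{N+jw}.
\end{equation}
Given $c$ and numbers $z_j>0$ with $\sum_jz_j\le\ln\Delta$, choose
\[
m_j=\Big\lfloor\frac{1-e^{-z_j}}{2c\gamma}\Big\rfloor,\quad H_1=\Delta,\quad H_{j+1}=(1-2c\gamma m_j)H_j .
\]
All heights lie in $[1,\Delta]$. For $s$ in burst $j$,
\[
A_{s+w}\le\sum_{i\ge j}c\gamma m_iH_i=\sum_{i\ge j}\frac{H_i-H_{i+1}}2\le\frac{H_j}2 .
\]
Thus $\hat\sigma_s\ge\frac12$, and the right side of \eqref{stair} is a lower bound on $\Phi(c)$.

\textit{Lower bound in (a).} Put $\epsilon=1/(80(1+\kappa))$ and $c=\epsilon M$. We may assume $c^2\ge\kappa$, since otherwise $M=O(1)$. Take $z_j=\ln2$ and $J=\lceil72c^2/\kappa_\tau\rceil$. Then $J\le73c^2/\kappa_\tau\le19\epsilon^2\psi$. So $\sum_jz_j\le\ln\Delta$ and $\eta Jw\le\frac14$.

Since $c\gamma\le\frac14$, we have $1/(8c\gamma)\le m_j\le1/(4c\gamma)$. Hence $N\le19c/(\gamma\kappa_\tau)\le19\epsilon/\eta$, and both $\eta N$ and $\lambda N$ are at most $\frac14$. Now \eqref{stair} gives
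\[
\Phi(c)\ge\frac{\kappa_\tau\gamma N}8\ge\frac{\kappa_\tau J}{64c}>c .
\]
Therefore $\Gamma\ge\epsilon M$.

\textit{Lower bound in (b).} Fix $\zeta\in(0,1)$ and put $c=\zeta G$. Since $\psi\to\infty$, we have $\eta W\to0$ and $\ln\Delta\to\infty$. Passing to a subsequence, assume that $\theta\to\theta_\infty\in[0,\infty]$. Fix a small $\epsilon>0$. Constants in this paragraph may depend on the fixed choices. We choose $z_j\ge\epsilon$ and consider
\[
Q=\sum_{j=1}^Je^{-\eta Wj}(1-e^{-z_j}).
\]
If $\theta_\infty=0$, take $z_j=\epsilon$ and $J=\lfloor\ln\Delta/\epsilon\rfloor$. Then $\eta WJ\to0$ and $Q/\psi\to(1-e^{-\epsilon})/\epsilon$. If $\theta_\infty>0$, fix $\theta'\in(\epsilon,\theta_\infty)$ and take $z_j=\theta'-\eta Wj$ and $J=\lfloor(\theta'-\epsilon)/(\eta W)\rfloor$. Then eventually $\sum_jz_j\le\theta'^2/(2\eta W)\le\ln\Delta$, and
\[
\eta WQ\to\int_0^{\theta'-\epsilon}(e^{-y}-e^{-\theta'})\,dy .
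\]
In both cases we can choose the constants so that $\lim Q/\psi>\zeta^2$.

In both cases also $J=O(\psi)$ and $\eta WJ=O(1)$. Since $c\gamma\to0$, rounding changes each $m_j$ by a factor $1-o(1)$, uniformly in $j$. Further,
\[
\eta N\le\frac{\eta J}{2c\gamma}=O\Big(\frac{\eta G}{\gamma\kappa_\tau}\Big)\to0,
\]
and so $\lambda N=\kappa\eta N\to0$. Now \eqref{stair} gives $\Phi(c)\ge(1-o(1))\kappa_\tau Q/(4c)$, which eventually exceeds $\zeta^2G^2/c=c$. Hence $\Gamma\ge\zeta G$ eventually. \done

\head{Corollary 2} The constant $\frac12$ in Corollary 1 is best possible for each of the two terms of $U$, even for randomized algorithms.

\pf Let $\tau\to\infty$ and apply Theorem 2(b). With $w=0$, $\Delta=\tau$, $\eta=\tau^{-1/2}$ and $\gamma=\tau^{-1/4}$, we get $c_R^*\sim\frac12\sqrt{\kappa\ln\Delta}$. With $W=\lceil\sqrt\tau\rceil$, $\ln\Delta=\tau^2$, $\eta=\tau^{-2}$ and $\gamma=\tau^{-1/2}$, we get $c_R^*\sim\frac12\sqrt{\kappa\tau/W}$. \done

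For large $\tau$, both families satisfy the condition $1/\tau<p_m\le p_M<1$ of \cite{sp}. On the first family, the next result shows that the breakeven rule has ratio $\Omega(\ln\Delta)$.

\head{Proposition 2} Let $1/\tau<p_m\le p_M<1$. Under the churn law, Algorithm 1 of \cite{sp}, run on the market demands, has ratio $\Omega(\min\{G^2,\gamma\kappa_\tau/\eta\})$.

\pf That algorithm keeps a counter for each slot and examines the window $[t+w-\tau+1,t+w]$. Call a slot $s$ in the window \textit{unmet} if its counter is at most $D_s-1$. Each unmet slot contributes at most $p_M$ to a renting cost. A VM is bought only if this cost is at least $1$, and every counter in the window then increases by one.

Take a staircase with $m_j=\lceil1/p_M\rceil-1$, $H_j=3^{-j}\Delta$ and $J=\lfloor\min\{\psi,\gamma/\eta\}/(4+4\kappa)\rfloor$. Append $\tau$ slots of demand $\Delta$. Then $H_J\ge1$ and $1/(2p_M)\le m_j<1/p_M<\tau$. Each of $\eta N$, $\lambda N$ and $\eta Jw$ is at most $\frac14$. Serving all demand costs at most $\frac32\Delta$.

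Up to the end of the last burst, each purchase needs unmet slots in two bursts. Assign it to the earliest burst with an unmet slot. Consider the last purchase assigned to burst $i$, and a slot $s$ of that burst that is unmet at that time. Every earlier purchase assigned to burst $i$ had $s$ in its window. So at most $H_i$ purchases are assigned to burst $i$.

During burst $j$ the broker therefore holds at most $\sum_{i>j}H_i\le H_j/2$ VMs. By \eqref{loss} and \eqref{stair}, its loss is at least $\Delta\kappa_\tau\gamma N/8\ge\Delta\kappa_\tau J/(16\mu)$. The ratio is at least $\max\{1,\kappa_\tau J/(24\mu)\}$. \done

\section{Discussion and Extensions}

Dynamic pricing remains a workable response to QBC when users remember, but the ski-rental breakeven rule buys too late. Prediction also becomes more valuable. Without reputation it can improve the ratio by at most a constant factor. With reputation, a window of $\alpha\tau$ slots replaces a ratio that can grow without bound by $O(1/\sqrt\alpha)$.

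The following questions remain open.

\begin{itemize}
\item[\textbf{1.}] Theorem 1 gives the leading term when $\Gamma$ is large compared with $\mu+\kappa$. For small $\Gamma$ it only bounds the ratio by a constant, which we have not optimized.

\item[\textbf{2.}] For laws that are not convex, our lower bound covers only deterministic algorithms.

\item[\textbf{3.}] We do not treat users who never return ($\kappa=\infty$), laws that depend on the absolute number of refused requests, or inexact predictions.
\end{itemize}

\section*{APPENDIX}

We prove Theorem 1. The first lemma shows that a small change in the shortfalls of each frame has a small effect on a billing cycle.

\head{Lemma 1} Let $S$ be a set of slots within $\tau$ consecutive slots, and let its last slot lie in $F_f$. Let $e_s\ge0$, with $e_s=0$ for $s\le0$. Suppose that for every $j\ge1$ the sum of $\gamma e_s$ over the frames $F_{f-j+1},\ldots,F_f$ is at most $jE$. Then
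\[
\gamma\sum_{t\in S}\sum_{i\ge1}k_ie_{t-i}\le3\kappa E .
\]

\pf We have $S\subseteq F_{f-1}\cup F_f$ and $|S|\le\tau$. So the coefficient of $\gamma e_s$ for $s\in F_{f-j}$ is at most $\omega_j$, where
\[
\omega_0=\omega_1=\sum_{i=1}^{\tau}k_i,\qquad\omega_j=\!\!\sum_{i=(j-2)\tau+1}^{(j-1)\tau}\!\!k_i\quad(j\ge2).
\]
The sequence $\omega_j$ is nonincreasing and sums to at most $3\kappa$. Summation by parts bounds the total by $E\sum_j\omega_j$. \done

\noindent\textbf{Proof of Theorem 1(b).} Let $A$ be $c$-competitive, so that $c\ge1$. Take any sequence $D_1,\ldots,D_n$ and let $\varphi$ be its value. Let $m$ be the last slot with $m\le n-w$ and $\hat\sigma_m>0$, or $m=0$ if there is none. Build an input $D'$ that equals $D_t$ for $t\le m$, is zero for $m<t\le n$, and equals $\Delta$ for $n<t\le n+\tau$. If $m>0$, then $A_m\le A_{m+w}<D_m$. So in either case
\begin{equation}\label{mass}
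\gamma\sum_{t\le m}D_t\le\Delta/c .
\end{equation}

\textit{The online loss.} In a slot $t\le m$, the algorithm cannot distinguish $D'$ from the input that agrees with it up to $t+w\le n$ and is zero afterwards. On that input, buying nothing loses at most $A_{t+w}/c$. Hence $\mathbb{E}x_t\le\mathbb{E}\sum_{i\le t}v_i\le A_{t+w}$, which gives $\mathbb{E}\sigma_t\ge\hat\sigma_t$. The last inequality also holds for $m<t\le n-w$, where $\hat\sigma_t=0$.

For $n-w<t\le n$ with $D_t>0$, we have $\hat\sigma_t\le D_t/(4A_n)$. So $\gamma\hat\sigma_t$ sums to at most $1/(4c)$ over these slots.

We have $\mathbb{E}b_t\ge\beta(\mathbb{E}\sigma_{t-1},\mathbb{E}\sigma_{t-2},\ldots)$. This is trivial if $A$ is deterministic, and it is Jensen's inequality if $\beta$ is convex. By \eqref{law} and \eqref{loss},
\[
\mathbb{E}L_A\ge\Delta\gamma\sum_{t=n+1}^{n+\tau}\mathbb{E}b_t\ge\Delta\Big(\varphi-\frac\kappa{4c}\Big).
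\]

\textit{The offline loss.} Let $\epsilon=1/\sqrt{3\kappa c}$, and let $R_j$ be the sum of $\gamma D_t$ over $t\in F_j$ with $t\le m$. Buy $R_j/\epsilon$ VMs at the start of each frame $F_j$, and $\Delta$ more in slot $n+1$. A slot of $F_j$ with positive shortfall has $t\le m$ and $D_t>R_j/\epsilon$. So $\gamma\sigma_t$ sums to at most $\epsilon$ in each frame. By \eqref{law} and Lemma 1, the demand loss in the last $\tau$ slots is at most $3\kappa\epsilon\Delta$. With \eqref{mass},
\[
L_{OPT}\le\Delta\Big(1+\frac1c+\frac1{c\epsilon}+3\kappa\epsilon\Big).
\]
From $\mathbb{E}L_A\le cL_{OPT}$ we get
\[
\varphi\le c+1+\frac\kappa{4c}+2\sqrt{3\kappa c}\le\big(\sqrt c+\sqrt{3\nu}\big)^2 .
\]
The same bound holds for $\Phi(c)$. By \eqref{fixed}, either $\Gamma\le c$ or $\Gamma\le\Phi(c)$. \done

We turn to part (a). Fix $c\ge\Gamma+30\nu$, so that $c\ge30$, and fix an input. Unstarred quantities refer to Algorithm \ref{alg}. Take any offline schedule, with variables $v_t^*$, $x_t^*$ and $\ell_t^*$. Put
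\[
V_j=\sum_{t\in F_j}v_t^*,\qquad V^*=\sum_jV_j,\qquad\ell^*=\sum_t\ell_t^*,
\]
and $V_0=0$. Within a frame, $Y_t$ is nondecreasing. Let $Z_j=Y_{j\tau}$ and $Z=\sum_jZ_j$. The algorithm buys at most $Z$ VMs. Since $Z_j=Z_{j-1}/c+\sum_{t\in F_j}\delta_t$,
\begin{equation}\label{Z}
Z=\frac c{c-1}\sum_t\delta_t .
\end{equation}
Call slot $t$ \textit{covered} if $Y_t\ge\lceil D_t\rceil$, and \textit{open} otherwise. A covered slot has $x_t\ge D_t$ and $\sigma_t=0$. An open slot has $D_t\ge1$ and $\delta_t=c\gamma D_t$.

\head{Lemma 2} $\sum_t\delta_t\le(c+2\sqrt{\mu c})\,\ell^*+4\sqrt{\mu c}\,V^*$.

\pf Let $\epsilon=1/\sqrt{\mu c}$, so that $\mu\epsilon\le\frac12$. If $x_t^*\le\epsilon D_t$, then \eqref{loss} gives $\ell_t^*\ge(1-\mu\epsilon)\gamma D_t$. Hence $\delta_t\le c\gamma D_t\le c(1+2\mu\epsilon)\ell_t^*$.

If $t\in F_j$ has $x_t^*>\epsilon D_t$ and $\delta_t>0$, then
\[
Y_t\le\lceil D_t\rceil\le2D_t\le2(V_{j-1}+V_j)/\epsilon .
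\]
The increments of all such slots in $F_j$ sum to at most the level at the last of them. Over all frames they sum to at most $4V^*/\epsilon$. \done

The next lemma is the comparison of service records.

\head{Lemma 3} Let $S$ be a set of slots within $\tau$ consecutive slots, with $\max_SY_t\le c^3\min_SY_t$. Then $\gamma\sum_{t\in S}b_t\le c$.

\pf Let $n+1$ and $t_1$ be the first and last slots of $S$. Call an open slot $s\le n$ \textit{kept} if $Y_s\le Y_t^-$ for all $t$ with $s<t\le n$. Form a sequence of length $n$ that has demand $D_s$ in the kept slots and zero elsewhere. Let $A_t$ and $\hat\sigma_t$ be given by \eqref{forced} for this sequence.

The budget $A_t$ is the sum of $\delta_s$ over the kept slots $s\le t$. For $t\le n$, the intervals $(Y_s^-,Y_s]$ of these slots are disjoint and lie in $(0,Y_t]$. Therefore
\begin{equation}\label{dom}
A_t\le Y_t\qquad(t\le n).
\end{equation}
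Put $e_s=(\sigma_s-\hat\sigma_s)^+$ for $s<t_1$, and $e_s=0$ otherwise. By \eqref{law} and the definition of $\Phi$,
\begin{equation}\label{cmp}
\gamma\sum_{t\in S}b_t\le\Phi(c)+\gamma\sum_{t\in S}\sum_{i\ge1}k_ie_{t-i}.
\end{equation}

Only open slots have $e_s>0$, and always $e_s\le1$. Call $\ln(1+Y)$ the \textit{height} of the level $Y$. The increment $\delta_s$ raises the height by $z_s=\ln\frac{1+Y_s}{1+Y_s^-}$. The height falls only at the start of a frame, and then by at most $\ln c$. An open slot has $1+Y_s\le3D_s$, so
\begin{equation}\label{open}
\gamma=\frac{\delta_s}{cD_s}\le\frac{3\delta_s}{c(1+Y_s)}\le\frac3c\min(1,z_s).
\end{equation}
Every open slot $s<t_1$ falls into one of four classes. We bound the sum of $\gamma e_s$ in each.

\textit{1) Kept slots with $s+w$ in the same frame.} By \eqref{dom}, $A_{s+w}\le Y_{\min(s+w,n)}\le Y_{s+w}<x_s+1$. Hence $e_s\le1/D_s$ and
\[
\gamma e_s\le\frac{\delta_s}{cD_s^2}\le\frac{9\delta_s}{c(1+Y_s)^2}.
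\]
As $\int_0^\infty(1+y)^{-2}dy=1$, the sum over a frame is at most $9/c$.

\textit{2) Kept slots with $s+w$ in the next frame.} For $s\in F_j$ we have $x_s=\lfloor Z_j\rfloor$. If $\sigma_s>0$, then $1+Z_j\le3D_s$, and so $\gamma\le3\delta_s/(c(1+Z_j))$. The sum over a frame is at most $3/c$.

\textit{3) Open slots with $n<s<t_1$.} By \eqref{open}, slot $n+1$ contributes at most $3/c$. From $Y_{n+1}$ to $Y_{t_1}$ the net rise in height is at most $3\ln c$, and there is at most one fall. So $\sum_{s=n+2}^{t_1}z_s\le4\ln c$. The whole class contributes at most $(3+12\ln c)/c$.

\textit{4) Open slots $s\le n$ that are not kept.} The first such slot $s$ in a frame contributes at most $3/c$. There is a slot $t$ with $s<t\le n$ and $Y_t^-<Y_s$, and it must lie in a later frame. Any further slot $s'$ of this class in the frame of $s$ has $Y_{s'}^-\ge Y_s>Y_t^-$. Thus every height crossed upwards at $s'$ is crossed downwards again by time $n$.

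Upward and downward crossings of a given height alternate. Integrating over heights shows that, in the last $j$ frames up to that of $t_1$, the sum of these $z_{s'}$ is at most the total fall in those frames. That total is at most $j\ln c$. By \eqref{open}, the class contributes at most $3j(1+\ln c)/c$ in those frames.

Lemma 1 now applies with $E=(18+15\ln c)/c\le3$. By \eqref{fixed}, the right side of \eqref{cmp} is at most $\Gamma+9\kappa\le c$. \done

\head{Lemma 4} The demand loss of the algorithm in covered slots is at most $\mu\ell^*+(c+4)V^*+4Z/c$.

\pf In a covered slot $\ell_t=\gamma b_tD_t$ and $D_t\le Y_t$. Hence
\[
\ell_t\le\gamma(D_t-x_t^*)^++\gamma b_t\min(x_t^*,Y_t).
\]
By \eqref{loss}, the first terms sum to at most $\mu\ell^*$.

For a frame $F$ and $y>0$, apply Lemma 3 to the sets $\{t\in F:2^{-i-1}y<Y_t\le2^{-i}y\}$ for $i\ge0$. This gives
\begin{equation}\label{dyadic}
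\sum_{t\in F:\ Y_t\le y}\gamma b_tY_t\le2cy .
\end{equation}

Let $x_t^j$ be the number of offline VMs bought in $F_j$ and active at $t$. It is at most $V_j$ and vanishes outside $F_j\cup F_{j+1}$. We have $\min(x_t^*,Y_t)\le\sum_j\min(x_t^j,Y_t)$. Fix $j$ with $V_j>0$, and split the sum of $\gamma b_t\min(x_t^j,Y_t)$ over $t\in F_j\cup F_{j+1}$ into three parts.

\begin{itemize}
\item Slots with $Y_t\le V_j/c$ contribute at most $4V_j$, by \eqref{dyadic} for the two frames.

\item Slots with $Y_t\ge c^2V_j$ have $x_t^j\le Y_t/c^2$. By \eqref{dyadic} they contribute at most $2(Z_j+Z_{j+1})/c$.

\item The remaining slots contribute at most $\sum_{s\in F_j}v_s^*\sum_{t\in S_s}\gamma b_t$, where $S_s$ is the set of remaining slots in $[s,s+\tau-1]$. Lemma 3 applies to each $S_s$, so this is at most $cV_j$.
\end{itemize}
Summing over $j$ proves the lemma. \done

\noindent\textbf{Proof of Theorem 1(a).} The demand loss in open slots is at most $\sum_t\delta_t/c\le Z/c$. Adding the purchases and using Lemma 4 and \eqref{Z}, the loss of the algorithm satisfies
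\begin{align*}
L&\le(1+5/c)Z+\mu\ell^*+(c+4)V^*\\
&\le(1+7/c)\sum_t\delta_t+\mu\ell^*+(c+4)V^* .
\end{align*}
Put $q=\sqrt{\mu c}$. Then $q\ge5\mu\ge5$ and $1+7/c\le\frac54$. By Lemma 2,
\begin{align*}
L&\le\big(c+7+\tfrac52q+\mu\big)\ell^*+(c+4+5q)V^*\\
&\le(c+6q)(\ell^*+V^*).
\end{align*}
The offline schedule was arbitrary, so (a) follows.

Finally, take $c=\Gamma+30\nu$. Since $c+6\sqrt{\mu c}\le(\sqrt c+3\sqrt\mu)^2$, we get
\[
\sqrt{c_R^*}\le\sqrt{c^*}\le\sqrt\Gamma+(\sqrt{30}+3)\sqrt\nu .
\]
Together with (b), this gives \eqref{main}. \done

\end{document}
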